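\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assume}{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\x}{\bm{x}}
\newcommand{\w}{\bm{w}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{Minimax Regret of Generalized Linear Bandits with\\ Arbitrary Monotone Links and Heavy-tailed Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how the link function and the reward distribution determine the regret of generalized linear bandits. Existing bounds mostly depend on the smallest slope $\kappa$ of the link, which may be exponentially small or zero. We show that one explicit formula characterizes the minimax regret of \emph{every} bounded nondecreasing Lipschitz link when the decision sets are adversarial. It covers heavy-tailed, symmetric and binary rewards. The upper and lower bounds match up to logarithmic factors in the regret and in the dimension $d$, and a factor $1+o(1)$ in the parameter radius. The upper bound is attained by a one-pass algorithm that stores $O(d^2)$ numbers and needs neither a slope bound nor self-concordance. As a consequence, the minimax regret of logistic bandits over $T$ rounds is $\widetilde\Theta(\min\{T,\,d\sqrt T+d^2/\sqrt\kappa\})$ whenever $d$ is at least polylogarithmic in $T$. This improves the familiar term $d^2/\kappa$, and the lower bound holds even for a fixed decision set. We also obtain the minimax rates for the logistic link and for power links under heavy-tailed noise.
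\end{abstract}

\section{Introduction}
In a bandit problem, an agent repeatedly chooses an arm and sees only the reward of that arm. Generalized linear bandits (GLB) describe arms by feature vectors and allow the mean reward to be nonlinear in them, as it must be for clicks or purchases \citep{Filippi2010}. In round $t$, the agent picks $\x_t$ from a decision set $\D_t\subset\R^d$ and receives a reward with mean $\mu(\x_t^\top\bt_*)$. The link $\mu$ is known, while the parameter $\bt_*$, of norm at most $S$, is not. The regret is
\[
R(T)=\sum_{t=1}^T\Big(\max_{\x\in\D_t}\mu(\x^\top\bt_*)-\mu(\x_t^\top\bt_*)\Big).
\]

The classical analysis assumes $\kappa\le\mu'\le L$ and pays a factor $L/\kappa$ over the linear case. Under this assumption, \citet{Xue2023} gave one-pass algorithms for heavy-tailed rewards, which have a bounded $(1+\epsilon)$-th moment for some $\epsilon\in(0,1]$. The factor $L/\kappa$ is a crude description of a link: it is about $e^S$ for the logistic function and infinite for $z^3$. For logistic bandits, a long line of work has moved $1/\kappa$ into an additive term $d^2/\kappa$ (Table~\ref{table}). Even so, these bounds are trivial for the first $d^2e^S$ rounds. This leaves a basic question open. \emph{Given a link and a noise model, what is the optimal regret, and can a one-pass algorithm attain it?}

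\begin{table}[t]
\centering\small
\caption{Worst-case regret for GLB, omitting powers of $\log T$ and $S$. The last two rows have matching lower bounds, in the sense of Corollary~\ref{cor:log} and Theorem~\ref{thm:main}.}
\label{table}
\begin{tabular}{lllll}
\toprule
 & Link & Rewards & Regret & One-pass\\
\midrule
\citet{Jun2017} & $\mu'\ge\kappa$ & sub-Gaussian & $(L/\kappa)\,d\sqrt T$ & yes\\
\citet{Xue2023} & $\mu'\ge\kappa$ & heavy-tailed & $(L/\kappa)\,dT^{1/(1+\epsilon)}$ & yes\\
\citet{Faury2020} & logistic & binary & $d\sqrt T+d^2/\kappa$ & no\\
\citet{Zhang2025} & logistic & binary & $d\sqrt T+d^2/\kappa$ & yes\\
This work & logistic & binary & $d\sqrt T+d^2/\sqrt\kappa$ & yes\\
This work & monotone & heavy-tailed or binary & $\Psi$ in \eqref{psi} & yes\\
\bottomrule
\end{tabular}
\end{table}

We answer the question with the quantity
\begin{equation}\label{psi}
\Psi(d,S,T)=\sup_{\Delta>0,\ |u|+\Delta\le S}\ \big(\mu(u+\Delta)-\mu(u)\big)\cdot\min\left\{T,\ \frac{d}{\big(\phi(u)-\phi(u-\Delta/\sqrt d)\big)^{q}}\right\},
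\end{equation}
where $d\ge1$ may be real and $d/0=\infty$. For heavy-tailed rewards, $\phi=\mu$ and $q=(1+\epsilon)/\epsilon$. The other cases are given in Section~\ref{sec:model}. To read the formula, suppose that the best arm has $\x^\top\bt_*=u+\Delta$, while the arms that the agent can find lie within about $\Delta/\sqrt d$ of $u$. The first factor is then the regret per round. The second is the time needed to collect $d$ nats of information from those arms. Our contributions are as follows.
\begin{itemize}
\item We prove that $\Psi$ characterizes the minimax regret for each individual link (Theorem~\ref{thm:main}). The link may have flat parts, kinks and saturation.
\item We give a one-pass algorithm, CRSC, that attains this regret. It is an online Newton step whose curvature is set by an estimate of the current regret. It never uses the derivative of the link.
\item For logistic bandits, we show that the additive term is $d^2/\sqrt\kappa$ up to logarithmic factors. Learning therefore begins after about $d^2e^{S/2}$ rounds, and no algorithm can begin sooner. To our knowledge, neither bound was known.
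\item We compute the minimax regret under heavy tails for the logistic link, where the leading term is free of $\kappa$, and for power links, where $\kappa=0$.
\end{itemize}

\section{Related Work}
This section reviews the two closest lines of research. We write $\norm{\x}$ for the Euclidean norm and $\norm{\x}_{\V}=\sqrt{\x^\top\V\x}$.

\subsection{Generalized Linear Bandits}
\citet{Filippi2010} combined maximum likelihood with optimism. \citet{Zhang2016} and \citet{Jun2017} obtained one-pass methods from the online Newton step (ONS) of \citet{Hazan2007}. These methods keep an ellipsoid $\{\bt:\norm{\bt-\hat\bt_t}_{\V_t}\le\beta\}$ and add a fixed multiple of $\kappa\x_t\x_t^\top$ to $\V_t$ in each round. This is the source of the factor $1/\kappa$.

For the logistic link, \citet{Faury2020} used self-concordance to prove the bound $\widetilde O(d\sqrt T+d^2/\kappa)$. \citet{Abeille2021} found the optimal instance-dependent leading term and reduced the additive term for favorable arm sets. \citet{Lee2024} improved the dependence on $S$ for self-concordant links, and \citet{Faury2022} and \citet{Zhang2025} gave efficient algorithms. For general decision sets, all these bounds retain the term $d^2/\kappa$. Our results concern the worst case and do not refine the instance-dependent leading term.

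Less is known when $\kappa$ is tiny or zero. \citet{Dong2019} and \citet{Dong2021} showed that steep logistic links and the ReLU link can hide the best arm for a very long time. For polynomial links of degree $a$, the eluder dimension \citep{Russo2013} gives regret $\widetilde O(\sqrt{d^{a+1}T})$, which \citet{Huang2021} improved to $\widetilde O(\sqrt{d^aT})$ on the unit ball. Closest in spirit to this paper, \citet{Rajaraman2024} bound the length of the initial learning phase for general links on the unit ball with Gaussian noise. Their bounds match for monomials but not for all links. Describing a minimax rate by a modulus of continuity, as \eqref{psi} does, goes back to \citet{Donoho1991}.

\subsection{Bandit Learning with Heavy-tailed Rewards}
\citet{Bubeck2013} introduced robust mean estimators to multi-armed bandits. For linear bandits, \citet{Shao2018} proved the bound $\widetilde O(dT^{1/(1+\epsilon)})$. One-pass algorithms with this rate were given by \citet{Xue2023}, using truncation or medians, and by \citet{Wang2025}, using the Huber loss. The truncation level of the former and the Huber threshold of the latter depend on $\norm{\x_t}_{\V_t^{-1}}$. Heavy-tailed GLB have also been studied by \citet{Zheng2026}. \citet{Tajdini2025} observed that the lower bound of \citet{Shao2018} uses a moment that grows with $d$. For the identity link and a fixed arm set, they improved the upper bound to $\widetilde O(d^{1/2+1/q}T^{1-1/q})$ with $q=(1+\epsilon)/\epsilon$.

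\section{Algorithm and Minimax Regret}
We begin with the model, then present the algorithm, and finally give the matching lower bound. All proofs are in the appendix.

\subsection{Learning Model}\label{sec:model}
The reward is $y_t=\mu(\x_t^\top\bt_*)+\eta_t$ with $\E_t[\eta_t]=0$, where $\E_t$ conditions on the past, on $\D_t$ and on $\x_t$. The set $\D_t$ and the law of $\eta_t$ may depend on $\bt_*$ and on the past.

\begin{assume}\label{ass:1}
$\norm{\bt_*}\le S$, and each $\D_t$ is a nonempty compact subset of the unit ball.
\end{assume}
\begin{assume}\label{ass:2}
The link $\mu:\R\to[0,1]$ is nondecreasing and $L$-Lipschitz.
\end{assume}

The constant $L$ will enter only through a logarithm. We consider three noise models. Each comes with an exponent $q\ge2$ and a map $g:[0,1]\to[0,1]$, and we put $\phi=g\circ\mu$ in \eqref{psi}.
\begin{center}
\begin{tabular}{llll}
\toprule
Model & Condition & $q$ & $g(m)$\\
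\midrule
(N1) heavy-tailed & $\E_t|\eta_t|^{1+\epsilon}\le1$ & $(1+\epsilon)/\epsilon$ & $m$\\
(N2) symmetric & (N1), and $\eta_t$ is conditionally symmetric & $2$ & $m$\\
(N3) binary & $y_t\in\{0,1\}$ & $2$ & $\frac2\pi\arcsin\sqrt m$\\
\bottomrule
\end{tabular}
\end{center}
Up to normalization, (N1) and (N2) are the two noise conditions of \citet{Xue2023}. Our lower bounds for (N2) use standard Gaussian noise, so the results for (N2) hold for Gaussian noise too. The agent knows $\mu$, $S$, $T$ and the model. The minimax regret $R^*(d,S,T)$ is the infimum over agents of the supremum over environments of $\E[R(T)]$.

\subsection{Signed Curvature}
Our algorithm is Confidence Region with Signed Curvature (CRSC), shown in Algorithm~\ref{alg}. It takes a confidence level $\delta\in(0,1]$ and an integer $n\ge2$, which controls the slack in the radius. Define
\[
\ell=\ln\frac{3T(1+LS)}{\delta},\quad K=d\ell+\ell^2+n^6,\quad \beta=\lceil 5\cdot10^4\sqrt K\,\rceil,\quad B=3n\beta,\quad \gamma=\frac Sn .
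\]
The target regret per round is any number $W$ with
\begin{equation}\label{W}
W\ge\frac{2n}{T}\,\Psi(B^2,S+6\gamma,T)+B\Big(\frac KT\Big)^{1/q},
\end{equation}
and we set $\lambda=K/(TW)$. If $W>1$, every agent has $R(T)\le TW$, so we assume $W\le1$. The confidence region is the intersection of a ball, an ellipsoid and a halfspace:
\begin{equation}\label{region}
\C_t=\Big\{\bt:\ \norm{\bt}\le S,\ \ \norm{\bt-\hat\bt_t}_{\V_t}\le\beta,\ \ \bar\x_t^\top\bt\le\bar f_t+\tfrac32\gamma\Big\}.
\end{equation}
If $\C_t$ is ever empty, the agent plays arbitrarily from then on.

The noise model affects only the treatment of the residual. Let $[y]_\Gamma$ denote $y$ clipped to $[-\Gamma,\Gamma]$. Given the prediction $u_t$ and the resolution $b_t$ computed by the algorithm, define
\begin{equation}\label{score}
(r_t,s_t)=\begin{cases}
\big([y_t-\mu(u_t)]_{2b_t^{1-q}},\ 1\big)&\text{in (N1)},\\[2pt]
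\big([y_t-\mu(u_t)]_{3},\ 1\big)&\text{in (N2)},\\[2pt]
\big(y_t-\mu(u_t),\ \max\{\sqrt{\min\{\mu(u_t),1-\mu(u_t)\}},\,\beta b_t\}\big)&\text{in (N3)},
\end{cases}
\qquad \psi_t=\frac{b_t^{q-1}r_t}{s_t}.
\end{equation}
Let $\chi_t=\psi_t^2$ in (N3), and $\chi_t=0$ otherwise.

\begin{algorithm}[t]
\caption{Confidence Region with Signed Curvature (CRSC)}\label{alg}
\textbf{Input}: $\mu,L,S,T,\delta,n,W$ and the noise model. Variables that are not updated keep their values.
\begin{algorithmic}[1]
\State Initialize $\hat\bt_1=\bm0$, $\V_1=S^{-2}\mathbf I_d$, $\bar\x_1=\bm 0$, $\bar f_1=0$
\For{$t=1,\dots,T$}
\State Choose $(\x_t,\tilde\bt_t)\in\argmax_{\x\in\D_t,\bt\in\C_t}\x^\top\bt$, play $\x_t$ and observe $y_t$
\State $u_t=\x_t^\top\hat\bt_t$, \ $v_t=\x_t^\top\tilde\bt_t$, \ $h_t=\norm{\x_t}_{\V_t^{-1}}$
\State \textbf{if} $h_t\le1/(\beta LT)$ \textbf{then} go to the next round \Comment{\emph{skipped} round}
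\State $G_t=\max\{\mu(v_t)-\mu(u_t),0\}$, \ $c_t=\lambda\max\{G_t,W\}$, \ $b_t=c_t^{1/q}$
\If{$G_t\le W$} $\sigma_t=-1$ \Comment{\emph{calm} round}
\Else
\State Cut $[u_t,v_t]$ into $n$ equal pieces; let $p_t$ be the right end of one on which $\mu$ rises most
\State $f_t=(p_t-S)/2-2\gamma$
\If{$u_t\ge f_t$ or $h_t>2S$} $\sigma_t=+1$ \Comment{\emph{regular} round}
\Else\ $\sigma_t=-1$, \ $\alpha_t=c_t/(32n^2\beta)$ \Comment{\emph{deep} round}
\State $(\bar\x_{t+1},\bar f_{t+1})=(1-\alpha_t)(\bar\x_t,\bar f_t)+\alpha_t(\x_t,f_t)$
\EndIf
\EndIf
\State Compute $r_t,\psi_t,\chi_t$ by \eqref{score} and set $\zeta_t=\sigma_tc_t/5+(\chi_t-\lambda r_t)/100$
\State $\V_{t+1}=\V_t+\zeta_t\x_t\x_t^\top/h_t^2$
\State $\hat\bt_{t+1}=\argmin_{\norm{\bt}\le S}\ \frac12\norm{\bt-\hat\bt_t}^2_{\V_{t+1}}-\psi_t\x_t^\top\bt/h_t$
\EndFor
\end{algorithmic}
\end{algorithm}

Three ideas drive the design. First, the optimistic gain $G_t$ replaces $\kappa$. If the link can rise by $G_t>W$, then the definition of $\Psi$ forces it to have a certain slope below the rise. That slope justifies increasing $\ln\det\V_t$ in proportion to $\lambda G_t$. Since $\ln\det\V_t$ can grow by only $O(d\ell)$, the gains have a small sum.

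Second, the curvature $\zeta_t$ is random and may be negative. The term $-\lambda r_t$ charges the determinant for regret that the estimator did not predict, which matters when the link saturates. In rounds where no slope is guaranteed, the term $-c_t/5$ widens the ellipsoid enough to absorb the clipping bias. Curvature estimates proportional to the observed loss have been used before in bandit convex optimization \citep{Lattimore2023}.

Third, the constraint $|u|+\Delta\le S$ in \eqref{psi} says that a rise at height $p$ can be hidden only by flat parts above $(p-S)/2$. Predictions below this level make a round deep. Such rounds tighten the halfspace, and an argument in the style of \citet{Gilbert1966} limits their total weight. This step is responsible for the square root in $d^2/\sqrt\kappa$.

\begin{thm}\label{thm:conf}
Under Assumptions~\ref{ass:1} and~\ref{ass:2} and any of (N1)--(N3), with probability at least $1-\delta$, CRSC satisfies $\bt_*\in\C_t$ for all $t\le T$.
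\end{thm}

The same potential argument bounds the regret.

\begin{thm}\label{thm:upper}
Under the conditions of Theorem~\ref{thm:conf}, with probability at least $1-\delta$, CRSC has $R(T)\le CTW$ for an absolute constant $C$. With equality in \eqref{W}, this reads
\[
R(T)\le C\Big(2n\,\Psi\big(B^2,(1+\tfrac6n)S,T\big)+BK^{1/q}T^{1-1/q}\Big),\qquad B^2=O(n^2K).
\]
\end{thm}

\noindent\textbf{Remark:} CRSC stores $O(d^2)$ numbers and uses each reward once. An update takes $n+1$ evaluations of $\mu$, a rank-one matrix update and one projection onto a ball. The projection and the optimistic choice of arm are those of \citet{Xue2023}, except for the two extra convex constraints in \eqref{region}. For a finite $\D_t$, the choice requires one convex program per arm. We have not optimized the constants.

\subsection{Lower Bound}
The lower bound holds for every link and for all agents, whatever their time or memory.

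\begin{thm}\label{thm:lower}
Let $\mu$ satisfy Assumption~\ref{ass:2}, let $n\ge2$, and let $d\ge\Lambda\ge4^{q+5}n^2\ln(10T)$. In each of (N1)--(N3),
\[
R^*(d,S,T)\ge\tfrac14\,\Psi\big(d/\Lambda,(1-\tfrac1n)S,T\big).
\]
\end{thm}

If the link actually varies on $[-S,S]$, the second term of Theorem~\ref{thm:upper} can be absorbed into the first. This gives the characterization.

\begin{thm}\label{thm:main}
Let $\mu$ satisfy Assumption~\ref{ass:2} and $\mu(S)-\mu(-S)\ge1/4$. Let $n\ge2$, $\ell=\ln(3T^2(1+LS))$ and $\Lambda=C4^qn^8\ell^2$, where $C$ is a large absolute constant. In each of (N1)--(N3), if $d\ge\Lambda$, then
\[
\tfrac14\,\Psi\big(d/\Lambda,(1-\tfrac1n)S,T\big)\ \le\ R^*(d,S,T)\ \le\ Cn\ell\,\Psi\big(\Lambda d,(1+\tfrac6n)S,T\big).
\]
The upper bound holds for all $d$.
\end{thm}

\noindent\textbf{Remark:} With $n$ of order $\log T$, the factor $\Lambda$ is polylogarithmic and the two radii agree up to $1+O(1/\log T)$. This precision in the radius matters, because $\Psi$ can be exponential in $S$. For general links, the lower bound uses decision sets that adapt to the agent. When the slope of the link varies slowly, one fixed set suffices (Lemma~\ref{lem:needle}(b)).

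\section{Examples}
This section evaluates the formula. Let $T\ge2$ and
\[
\omega=\sqrt d\,(d/T)^{1/q},
\]
so that $T\omega=d\sqrt T$ in (N2) and (N3). Tildes hide powers of $\log T$, and constants and exponents may depend on $\epsilon$ and on the power $a$ below. The upper bounds hold for all $d$. The lower bounds assume $d\ge C\log^3T$.

\subsection{The Logistic Link}
\begin{cor}\label{cor:log}
Let $\mu(z)=1/(1+e^{-z})$, $S\ge1$ and $\kappa=\mu'(S)=\Theta(e^{-S})$. Then
\[
R^*(d,S,T)=\begin{cases}
\widetilde\Theta\big(\min\{T,\ d\sqrt T+d^2/\sqrt\kappa\}\big)&\text{in (N3)},\\[2pt]
\widetilde\Theta\big(T\min\{1,\ \omega+\omega^2/\kappa\}\big)&\text{in (N1) and (N2)}.
\end{cases}
\]
The lower bounds hold with a fixed decision set.
\end{cor}

For binary rewards and $T=d^2/\kappa$, the earlier bounds in Table~\ref{table} are linear in $T$, while the minimax regret is smaller by a factor of about $e^{S/2}$. For symmetric heavy-tailed noise, the rate is $d\sqrt T+d^2/\kappa$, capped at $T$, for every $\epsilon$. The corresponding bound of \citet{Xue2023} is $dT^{1/(1+\epsilon)}/\kappa$ and requires a fixed arm set.

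\subsection{Links with Vanishing Slope}
\begin{cor}\label{cor:pow}
Consider (N1) or (N2) with $S=1$.
\begin{enumerate}
\item[(i)] If $\mu(z)=\frac12+\frac12\,\mathrm{sgn}(z)|z/2|^a$ on $[-2,2]$ for a real $a>1$, then
$R^*=\widetilde\Theta\big(\min\{T,\ d^{a/2+1/q}\,T^{1-1/q}\}\big)$.
\item[(ii)] If $\mu$ is concave on $[-2,2]$ and $L\le T$, then $R^*=\widetilde O(T\omega)$.
\end{enumerate}
\end{cor}

For the cubic link with Gaussian noise, part (i) gives $\widetilde\Theta(d^2\sqrt T)$ when $T\ge d^4$. The eluder bound is therefore tight for adversarial decision sets, although it is loose on the ball. Part (ii) shows that a flat part at the top of a concave link costs nothing.

\section{Conclusion and Future Work}
We have characterized the minimax regret of generalized linear bandits for every monotone Lipschitz link under three noise models, and attained it with a one-pass algorithm. The governing quantity compares a rise of the link with its slope just below that rise. For logistic bandits, it replaces $d^2/\kappa$ by the optimal $d^2/\sqrt\kappa$. Two questions remain open: the characterization for general links when the decision set is fixed, and the regime in which $d$ is at most polylogarithmic in $T$.

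\appendix

\section{Proof of Theorem~\ref{thm:conf}}
The proof has four steps. We bound the moments of the score, derive a slope from $\Psi$, limit the deep rounds, and combine these facts in a potential argument. In a round that is not skipped, put
\[
z_t=\x_t^\top\bt_*,\qquad e_t=\frac{z_t-u_t}{h_t},\qquad a_t=\mu(z_t)-\mu(u_t),\qquad A_t=\frac{b_t^{q-1}|a_t|}{s_t},
\]
and let $\reg_t$ be the regret of the round. We omit the index $t$ when discussing a single round.

We have $u,v,z\in[-S,S]$, and $ae\ge0$ by monotonicity. With $\bar G=\max\{G,W\}\le1$, condition \eqref{W} gives $b=(K/T)^{1/q}(\bar G/W)^{1/q}\le\bar G/B$. Hence
\begin{equation}\label{basic}
Bb\le\bar G\le1,\qquad c\le\beta^{-2},\qquad s\le1,\qquad \frac{\lambda s}{b^{q-1}}=\frac{sb}{\bar G}\le\frac1\beta .
\end{equation}
Condition \eqref{W} and $W\le1$ also give $\beta^2\le B^q\le T$. If $\bt_*\in\C_t$, then optimism and the Cauchy--Schwarz inequality give
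\begin{equation}\label{opt}
|e|\le\beta,\qquad v-u\le\beta h,\qquad 0\le\reg\le\mu(v)-\mu(z)\le G-a .
\end{equation}

\subsection{Moments of the Score}
\begin{lem}\label{lem:score}
In every round that is not skipped, $|\psi|\le2$ and $|\chi-\lambda r|\le2|\psi|/\beta$. Moreover,
\[
\E_t\psi=\pi_0\,b^{q-1}a/s+\xi,\qquad \E_t\psi^2\le9c+A/\beta,\qquad \E_t[\psi^2-\chi]\le9c,
\]
for some $\pi_0\in[\frac12,1]$ and $|\xi|\le2c$.
\end{lem}

\noindent\textbf{Proof.} The unclipped residual is $\eta+a$, where $|a|\le1$.

In (N1), Minkowski's inequality gives $\E_t|\eta+a|^{1+\epsilon}\le2^{1+\epsilon}$. The clipping level is $\Gamma=2b^{1-q}=2b^{-1/\epsilon}$, and $\psi=2r/\Gamma$. Thus $|\psi|\le2$,
\[
|\E_tr-a|\le2^{1+\epsilon}\Gamma^{-\epsilon}=2b,\qquad \E_t\psi^2\le4\cdot2^{1+\epsilon}\Gamma^{-(1+\epsilon)}=4c .
\]

In (N2), the function $a'\mapsto\E_t[\eta+a']_3$ vanishes at $0$ by symmetry. On $[-1,1]$, its difference quotients lie between $\Pr_t(|\eta|\le2)\ge1/2$ and $1$. So we may take $\xi=0$. Also $|\psi|\le3b\le2$, which gives $\E_t\psi^2\le9c$.

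In (N3), $\E_tr=a$ and $|\psi|\le b/s\le1/\beta$. With $m_0=\mu(u)$, we have $\E_tr^2=m_0(1-m_0)+a(1-2m_0)\le s^2+|a|$. Hence $\E_t\psi^2\le c+A/\beta$, and $\psi^2-\chi=0$.

In all models $0\le\chi\le|\psi|/\beta$, and $|\lambda r|\le|\psi|/\beta$ by \eqref{basic}. $\hfill\square$

\medskip
It follows that $|\zeta|\le1/2$. So $\V_t$ stays positive definite, $\det\V_{t+1}=(1+\zeta)\det\V_t$, and $\norm{\x_t}^2_{\V_{t+1}^{-1}}=h^2/(1+\zeta)$.

\subsection{From Gain to Slope}
\begin{lem}\label{lem:slope}
Suppose $\bt_*\in\C_t$.
(i) In a regular round, $A\ge c(|e|-1)$.
(ii) In a deep round with $z>f+\gamma$, we have $A|e|\ge\beta c/(2n)$.
\end{lem}

\noindent\textbf{Proof.} The piece ending at $p$ has length at most $2\gamma$, and $\mu$ rises by at least $G/n$ on it. Choose $m$ in this piece with $\mu(p)-\mu(m)=G/(2n)$. Then $m\ge\max\{u,p-2\gamma\}$ and $\mu(m)-\mu(u)\ge G/(2n)$.

Let $w\in I:=[f-\gamma,m]$ and $\Delta=p-w>0$. We have $|w|+\Delta=\max\{p,p-2w\}\le S+6\gamma$, so the pair $(w,\Delta)$ is admissible in $\Psi(B^2,S+6\gamma,T)$. By \eqref{W},
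\[
\frac{G}{2n}\,\min\left\{T,\ \frac{B^2}{(\phi(w)-\phi(w-\Delta/B))^q}\right\}\le\frac{TW}{2n}.
\]
Since $G>W$, the minimum is not $T$. As $B^2G/(TW)\ge\lambda G=c$, we conclude that
\begin{equation}\label{slope}
\phi(w)-\phi\big(w-(p-w)/B\big)\ge b\qquad\text{for all }w\in I.
\end{equation}
For $w\in I$ we have $p-w\le S+3\gamma\le3S$, so $(p-w)/B\le\gamma/\beta$. If also $w\ge u-\beta h$, then $(p-w)/B\le h$ by \eqref{opt}. Summing \eqref{slope} over consecutive intervals gives two facts.
\begin{enumerate}
\item[(F1)] On any subinterval of $I$ of length $\gamma$, $\phi$ rises by at least $\beta b$.
\item[(F2)] On any subinterval of $I\cap[u-\beta h,\infty)$ of length $l$, $\phi$ rises by at least $\lfloor l/h\rfloor b$.
\end{enumerate}

Let $\varphi=|\phi(z)-\phi(u)|$. In (N1) and (N2), $|a|=s\varphi$. In (N3), write $\mu(z)=\sin^2\vartheta$ and $\mu(u)=\sin^2\vartheta_0$ with angles in $[0,\pi/2]$. Then $|a|=|\sin(\vartheta-\vartheta_0)|\sin(\vartheta+\vartheta_0)$. The first factor is at least $\varphi$. The second is at least the first, and at least $\min\{\sin\vartheta_0,\cos\vartheta_0\}$. Hence
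\begin{equation}\label{bern}
|a|\ge\varphi\cdot\max\big\{\sqrt{\min\{\mu(u),1-\mu(u)\}},\ \varphi\big\}.
\end{equation}

(i) If $h>2S$, then $|e|<1$ and there is nothing to prove. Otherwise $u\ge f$, so $[u-\gamma,m]\subset I$. In (N3), (F1) gives $\sqrt{\mu(u)}\ge\phi(u)\ge\beta b$, and \eqref{basic} gives $\sqrt{1-\mu(u)}\ge G\ge\beta b$. So $s$ equals the square root in \eqref{bern}, and $|a|\ge s\varphi$ in all three models. There are three cases.
\begin{itemize}
\item If $z<u-\gamma$, then $\varphi\ge\beta b\ge|e|b$ by (F1).
\item If $u-\gamma\le z\le m$, then $\varphi\ge(|e|-1)b$ by (F2).
\item If $z>m$, then $|a|\ge G/(2n)\ge\beta b\ge sb|e|$ by \eqref{basic}.
\end{itemize}
In each case $|a|\ge sb(|e|-1)$, which is the claim.

(ii) Since $f>u\ge-S$, we have $p>-S+4\gamma$, and therefore $f+\gamma\le p-2\gamma\le m$. Thus $[f,f+\gamma]\subset I\cap[u,z]$, and $\varphi\ge\beta b$ by (F1). Using \eqref{bern} in (N3), we get $|a|\ge s\beta b$ in all models, that is, $A\ge\beta c$. Finally, $|e|\ge\gamma/h\ge1/(2n)$. $\hfill\square$

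\subsection{Total Weight of the Deep Rounds}
\begin{lem}\label{lem:deep}
The sum of $c_t$ over all deep rounds is at most $128n^3\beta$.
\end{lem}

\noindent\textbf{Proof.} In a deep round, $\x^\top\tilde\bt=v\ge p=2f+S+4\gamma$, and $\bar\x^\top\tilde\bt\le\bar f+\frac32\gamma$ because $\tilde\bt\in\C_t$. Therefore
\[
S\norm{\x-2\bar\x}\ge(\x-2\bar\x)^\top\tilde\bt\ge S+\gamma+2(f-\bar f).
\]
On the other hand, $2\norm{\x-2\bar\x}-1\le\norm{\x-2\bar\x}^2\le1-4\bar\x^\top(\x-\bar\x)$. Combining the two gives
\[
2\bar\x^\top(\x-\bar\x)+2(f-\bar f)/S\le-1/n .
\]
Hence $H_t=\norm{\bar\x_t}^2+2\bar f_t/S$ changes by at most $-\alpha/n+4\alpha^2\le-\alpha/(2n)$ in this round. It does not change in other rounds. We have $H_1=0$, and $H_t\ge-2$ because $f>-S$ in every deep round. Thus $\sum\alpha_t\le4n$, and the lemma follows from $c_t=32n^2\beta\alpha_t$. $\hfill\square$

\subsection{The Potential Argument}
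Skipped rounds ensure that $S^2\V_t\preceq(1+S^2L^2\beta^2T^3)\mathbf I_d$. Since $\beta^2\le T$, this gives $\ln\det(S^2\V_t)\le4d\ell$. So the potential
\[
F_t=\norm{\bt_*-\hat\bt_t}_{\V_t}^2+1000\big(4d\ell-\ln\det(S^2\V_t)\big)
\]
is at least $\norm{\bt_*-\hat\bt_t}_{\V_t}^2$, and $F_1\le4001K$. Call round $t$ \emph{active} if it is not skipped and $\bt_*\in\C_1\cap\dots\cap\C_t$. This is decided before $y_t$ is drawn. Fix an active round.

\paragraph{One step.} The point $\hat\bt_{t+1}$ is the $\V_{t+1}$-projection of $\hat\bt_t+\psi\V_{t+1}^{-1}\x/h$ onto a convex set containing $\bt_*$. Thus
\[
\norm{\bt_*-\hat\bt_{t+1}}^2_{\V_{t+1}}\le\norm{\bt_*-\hat\bt_t}^2_{\V_t}+\zeta e^2-2\psi e+2\psi^2 .
\]
Also $\ln(1+\zeta)\ge\zeta-\zeta^2$, and $1000\zeta^2\le80c^2+\psi^2/\beta^2\le c+\psi^2$. Substituting the definition of $\zeta$,
\[
F_{t+1}-F_t\le Y_t:=(\zeta e^2-2\psi e)+(3\psi^2-10\chi)+10\lambda r+(1-200\sigma)c .
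\]

\paragraph{Conditional mean.} Lemma~\ref{lem:score} and \eqref{basic} give $\E_t[\chi-\lambda r]\le\E_t\psi^2+|\E_t\psi|/\beta\le10c+2A/\beta$. Since $|e|\le\beta$,
\[
e^2\E_t\zeta\le\Big(\frac\sigma5+\frac1{10}\Big)ce^2+\frac{A|e|}{50}\le-\frac{ce^2}{10}+\frac25(A+c)|e|+\frac{A|e|}{50}.
\]
The last step is clear if $\sigma=-1$, and follows from Lemma~\ref{lem:slope}(i) if $\sigma=1$. Next, $ae\ge0$ gives $-2e\E_t\psi\le-A|e|+4c|e|$. Using $4.4|e|\le e^2/20+100$, we obtain
\[
\E_t[\zeta e^2-2\psi e]\le100c-ce^2/20-A|e|/2 .
\]
For the second term of $Y_t$, we have $\E_t[3\psi^2-10\chi]\le\E_t[4(\psi^2-\chi)-\psi^2]\le36c-\E_t\psi^2$. For the third, \eqref{opt} gives $\pi_0a=\pi_0G-\pi_0(G-a)\le G-\reg/2$, so
\[
10\lambda\E_tr\le10\lambda\pi_0a+20c/\beta\le11c-5\lambda\reg .
\]
Adding these bounds, with $N_t:=ce^2/20+A|e|/2+\E_t\psi^2$, yields
\begin{equation}\label{mean}
\E_tY_t\le350\,c\,\mathbb I\{\sigma=-1\}-5\lambda\reg-N_t .
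\end{equation}

\paragraph{Fluctuations.} The part of $Y_t$ that depends on $y_t$ is
\[
Z_t=(e^2/100-10)(\chi-\lambda r)-2\psi e+3\psi^2 .
\]
By Lemma~\ref{lem:score}, $|Z_t|\le(3|e|+8)|\psi|\le8\beta$, and
\[
\E_tZ_t^2\le(18e^2+128)\E_t\psi^2\le162ce^2+18A|e|+128\E_t\psi^2\le3240N_t .
\]
Let $Z_t'=(Z_t-\E_tZ_t)/(16\beta)$ in active rounds, and $Z_t'=0$ otherwise. We have $|Z_t'|\le1$, and $\exp(x)\le1+x+x^2$ on $[-1,1]$. So $\exp\big(\sum_{j\le t}(Z_j'-\E_jZ_j'^2)\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$, for all $t$,
\begin{equation}\label{ville}
\sum_{j\le t\text{ active}}(Y_j-\E_jY_j)\le16\beta\ell+\frac12\sum_{j\le t\text{ active}}N_j ,
\end{equation}
where we used $3240/(16\beta)\le1/2$.

\paragraph{Induction.} Assume \eqref{ville}. Clearly $\bt_*\in\C_1$. Suppose that $\bt_*\in\C_1\cap\dots\cap\C_t$. The calm rounds have total weight $\sum c_j\le T\lambda W=K$, and Lemma~\ref{lem:deep} covers the deep rounds. So \eqref{mean} and \eqref{ville} give
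\begin{equation}\label{master}
\begin{aligned}
F_{t+1}+\sum_{j\le t\text{ active}}\Big(5\lambda\reg_j+\frac{A_j|e_j|}4\Big)&\le4001K+350(K+128n^3\beta)+16\beta\ell\\
&\le4351K+44816\,\beta\sqrt K\le\beta^2 .
\end{aligned}
\end{equation}
Thus $\bt_*$ lies in the next ellipsoid.

For the halfspace, let $\mathcal J$ be the set of deep rounds $j\le t$ with $z_j>f_j+\gamma$. Lemma~\ref{lem:slope}(ii) and \eqref{master} give $\sum_{j\in\mathcal J}c_j\le8n\beta$, that is, $\sum_{j\in\mathcal J}\alpha_j\le1/(4n)$. Now $\bar\x_{t+1}^\top\bt_*-\bar f_{t+1}$ is a weighted sum of the numbers $z_j-f_j\le2S$ over the deep rounds. The weights are nonnegative and sum to at most one, and the $j$-th is at most $\alpha_j$. Therefore
\[
\bar\x_{t+1}^\top\bt_*-\bar f_{t+1}\le\gamma+\frac{2S}{4n}=\frac32\gamma .
\]
Hence $\bt_*\in\C_{t+1}$, which completes the induction. $\hfill\square$

\section{Proof of Theorem~\ref{thm:upper}}
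On the event \eqref{ville}, every round is active or skipped. By \eqref{master}, the active rounds contribute at most $\beta^2/(5\lambda)=\beta^2TW/(5K)=O(TW)$. A skipped round has regret at most $L(v_t-\x_t^\top\bt_*)\le2L\beta h_t\le2/T$. Since $TW\ge B\ge2$, the total is $O(TW)$. $\hfill\square$

\section{Proof of Theorem~\ref{thm:lower}}
We first construct reward distributions that are hard to tell apart, and then hide a direction in $\R^{d-1}$ behind them.

\subsection{Indistinguishable Rewards}
\begin{lem}\label{lem:rew}
Let $b\in(0,1]$, and let $J\subset[0,1]$ be a closed interval such that $g(J)$ has length at most $b$. In each noise model, there are admissible reward laws $P_m$ with mean $m\in J$, and a law $Q$, such that $\int(dP_m/dQ)^2dQ\le\exp((4b)^q)$. For $J=[0,1]$, the bound can be replaced by $\exp(1)$.
\end{lem}

\noindent\textbf{Proof.} Let $m_1=\min J$. In (N2), take $P_m=N(m,1)$ and $Q=N(m_1,1)$. The integral is $\exp((m-m_1)^2)$, which proves both claims.

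For two-point laws with probabilities $x$ under $P_m$ and $x_0$ under $Q$, the integral is $1+(x-x_0)^2/(x_0(1-x_0))$. Bernoulli laws are admissible in (N1) and (N3), and $x_0=1/2$ gives the bound $2$. This proves the last claim and settles the case $b>1/2$. Assume now that $b\le1/2$.

In (N1), we use rare spikes, as in \citet{Bubeck2013}. Let $M=(2b)^{-1/\epsilon}$. Under $P_m$, the reward is $m_1+M$ with probability $x=(m-m_1)/M$, and $m_1$ otherwise. Its central $(1+\epsilon)$-th moment is at most $2xM^{1+\epsilon}\le1$. Take $x_0=b/M=(2b)^q/2\le1/2$. Since $x\le x_0$, the integral is at most $1+(2b)^q$.

In (N3), enlarge $g(J)$ to a subinterval of $[0,1]$ of length exactly $b$, and let $g(x_0)$ be its midpoint. Write $m=\sin^2\vartheta$ and $x_0=\sin^2\vartheta_0$. Then $|\vartheta-\vartheta_0|\le b\le\sin2\vartheta_0$, so $\sin(\vartheta+\vartheta_0)\le2\sin2\vartheta_0$. The integral equals
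\[
1+\frac{4\sin^2(\vartheta-\vartheta_0)\sin^2(\vartheta+\vartheta_0)}{\sin^22\vartheta_0}\le1+16b^2 .\tag*{$\square$}
\]

\subsection{Hiding a Direction}
\begin{lem}\label{lem:needle}
Let $k=d-1\ge2$, $\Delta_0>0$, $|u_0|+\Delta_0\le S$, $b\in(0,1]$ and $N\in\{1,\dots,T\}$. Define $\rho,\tau>0$ by
\[
\rho^2=4^{q+1}\ln(10T)/k,\qquad \tau^2=4N(4b)^q/k .
\]
Call $z\in\R$ \emph{flat} if $\phi(z+\rho\Delta_0)-\phi(z-\rho\Delta_0)\le b$.
\begin{enumerate}
\item[(a)] If $u_0$ is flat, then $R^*\ge\frac N4\big(\mu(u_0+(1-\tau^2)\Delta_0)-\mu(u_0+\rho\Delta_0)\big)$.
\item[(b)] If all points within $2\tau\Delta_0$ of $u_0$ are flat, then $R^*\ge\frac N4\big(\mu(u_0+\Delta_0)-\mu(u_0+(2\tau+\rho)\Delta_0)\big)$, even for a fixed decision set.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof.} Draw $\w$ uniformly from the unit sphere of $\R^k$. We bound the regret averaged over $\w$, so we may assume that the agent is deterministic. For $\ba$ in the unit ball of $\R^k$, set
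\[
\bt_*=\sqrt S\,\big(\sqrt{|u_0|},\ \sqrt{\Delta_0}\,\w\big),\qquad \x(\ba)=\big(\mathrm{sgn}(u_0)\sqrt{|u_0|},\ \sqrt{\Delta_0}\,\ba\big)/\sqrt S .
\]
The norm constraints hold, and $\x(\ba)^\top\bt_*=u_0+\Delta_0\ba^\top\w$.

\paragraph{The environment.} The environment keeps a guess $\bar\w_t$ of $\w$ and corrects it only when it makes a large error. This device is borrowed from private data analysis \citep{Hardt2010}. Start from $\bar\w_1=\bm0$. In case (b), all arms $\x(\ba)$ are offered. In case (a), only those with $\ba\perp\bar\w_t$ are offered. After the agent chooses $\ba_t$, set
\[
o_t=\mathrm{sgn}\big(\ba_t^\top(\w-\bar\w_t)\big)\,\mathbb I\{|\ba_t^\top(\w-\bar\w_t)|>\rho\},\qquad \bar\w_{t+1}=\bar\w_t+\rho\,o_t\ba_t .
\]
A round with $o_t\ne0$ is a \emph{hit}. Each hit decreases $\norm{\w-\bar\w}^2$ by at least $\rho^2$. After $j\ge1$ hits, therefore, $2\w^\top\bar\w\ge\norm{\bar\w}^2+j\rho^2$. So $\bar\w\ne\bm 0$ and
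\begin{equation}\label{corr}
\w^\top\bar\w/\norm{\bar\w}\ge\max\{\norm{\bar\w}/2,\ \rho\sqrt j\}.
\end{equation}
Say that the agent \emph{escapes} at the first hit after which the left side of \eqref{corr} is at least $\tau$. Before an escape, $\norm{\bar\w_t}\le2\tau$, and the number of hits is at most $\tau^2/\rho^2\le N/2$.

Consider a round before the escape that is not a hit. Then $\x_t^\top\bt_*$ lies within $\rho\Delta_0$ of the point $u_0+\Delta_0\ba_t^\top\bar\w_t$, which is flat in both cases. So the mean reward lies in an interval $J$ that satisfies the hypothesis of Lemma~\ref{lem:rew} and depends only on $(\ba_t,\bar\w_t)$. The environment draws the reward from the corresponding law $P_m$. In all other rounds it uses the laws for $J=[0,1]$.

\paragraph{Escape is unlikely.} Fix $t\le N$ and a pattern $o\in\{0,\pm1\}^t$ with $j\ge1$ nonzero entries, including the last. Let $\mathcal E_o$ be the event that the first $t$ rounds follow this pattern and the escape occurs in round $t$. When the pattern is imposed, the guesses, decision sets and arms become functions of the rewards alone.

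Let $\mathbb Q$ be the law under which each reward is drawn from the reference law $Q$ of its round, and $\w$ is uniform and independent of the rewards. If the imposed pattern leads to a point that is not flat, then $\mathcal E_o$ cannot occur, and we choose $Q$ arbitrarily. Let $\mathcal L_i$ be the likelihood ratio of the $i$-th reward. Set it to zero if the true pattern differs from $o$ by round $i$, or if an escape occurred before round $i$. These conditions depend only on $\w$ and $y_1,\dots,y_{i-1}$. By Lemma~\ref{lem:rew},
\[
\Pr(\mathcal E_o)=\E_{\mathbb Q}\Big[\mathbb I_{\mathcal E_o}\prod_{i\le t}\mathcal L_i\Big],\qquad \E_{\mathbb Q}\prod_{i\le t}\mathcal L_i^2\le\exp\big(N(4b)^q+j\big).
\]
For a fixed unit vector $\ba$ and $x\ge0$, we have $\Pr(\ba^\top\w\ge x)\le\exp(-kx^2/2)$ \citep[Lemma~2.2]{Ball1997}. Under $\mathbb Q$, the vector $\bar\w_{t+1}$ is independent of $\w$. On $\mathcal E_o$, the left side of \eqref{corr} is at least $\max\{\tau,\rho\sqrt j\}$. Thus $\mathbb Q(\mathcal E_o)\le\exp(-k(\tau^2+j\rho^2)/4)$. The Cauchy--Schwarz inequality now gives
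\[
\Pr(\mathcal E_o)\le\exp\Big(\frac{N(4b)^q+j}2-\frac{k\tau^2+jk\rho^2}{8}\Big)\le\Big(\frac{\exp(1/2)}{10T}\Big)^j .
\]
There are at most $(2T)^j$ patterns with $j$ hits. So the probability of an escape within $N$ rounds is at most $\sum_{j\ge1}3^{-j}=1/2$.

\paragraph{Regret.} Without an escape, at least $N/2$ of the first $N$ rounds are not hits. In case (a), such a round has $\ba_t^\top\w\le\rho$. The best available arm has $\ba^\top\w\ge1-\tau^2$, since the projection of $\w$ on the span of $\bar\w_t$ has norm less than $\tau$. In case (b), $\ba_t^\top\w\le2\tau+\rho$, while $\ba=\w$ is available. The regret of every round is nonnegative, so both bounds follow. $\hfill\square$

\medskip
We can now prove Theorem~\ref{thm:lower}. Let $d'=d/\Lambda\ge1$, and fix $(u,\Delta)$ with $|u|+\Delta\le(1-1/n)S$. Let $b=\phi(u)-\phi(u-\Delta/\sqrt{d'})$, or $b=T^{-1/q}$ if this difference is zero. Let $N=\min\{T,\lceil d'/b^q\rceil\}$. Since $Nb^q\le2d'$ and $k\ge d/2$, the condition on $\Lambda$ gives
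\[
\tau^2\le\frac1{8n},\qquad \rho\le\frac1{8n\sqrt{d'}}.
\]
Put $\Delta_0=\Delta/(1-\tau^2-\rho)$ and $u_0=u-\rho\Delta_0$. Then
\[
|u_0|+\Delta_0\le\frac{1+\rho}{1-\tau^2-\rho}\,(|u|+\Delta)\le S .
\]
The point $u_0$ is flat because $2\rho\Delta_0\le\Delta/\sqrt{d'}$. Lemma~\ref{lem:needle}(a) gives $R^*\ge\frac N4(\mu(u+\Delta)-\mu(u))$. Taking the supremum over $(u,\Delta)$ proves the theorem. $\hfill\square$

\section{Proof of Theorem~\ref{thm:main}}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, take $\delta=1/T$, and write $\bar\Psi=\Psi(B^2,S+6\gamma,T)$ and $W_0=\min\{1,B(K/T)^{1/q}\}\ge1/T$. Theorem~\ref{thm:upper} and the trivial bound $R(T)\le T$ give $R^*=O(n\bar\Psi+TW_0)$. We have $B^2\le\Lambda d$, and $\Psi$ is nondecreasing in its first argument. It therefore suffices to show that $TW_0=O(n\ell\bar\Psi)$.

Since $\mu(S)-\mu(-S)\ge1/4$, there is a subinterval of $[-S,S]$ on which $\mu$ rises by $1/8$ and stays in $[1/16,15/16]$. On this range $g'\le2$. One of the $2n$ equal parts of the subinterval has length at most $\gamma$ and rise at least $1/(16n)$.

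Let $J=\lceil20\ell\rceil$ and $G=W_0/(16nJ)$. Inside that part, choose adjacent intervals $I_1,\dots,I_J$, from left to right, on each of which $\mu$ rises by $G$. Their lengths lie in $[G/L,\gamma]$, and
\[
L\gamma/G\le16JLST\le6J\exp(\ell)<2^{J-1}.
\]
Hence $|I_{i+1}|\le2|I_i|$ for some $i$.

Cut $I_i$ into $B/3$ equal pieces. On one of them, with right end $u$, the function $\phi$ rises by at most $6G/B\le(K/T)^{1/q}$. Let $u+\Delta$ be the right end of $I_{i+1}$. Then $\Delta\le3|I_i|$, so $[u-\Delta/B,u]$ lies in that piece. Also $|u|+\Delta\le S+\gamma$ and $\mu(u+\Delta)-\mu(u)\ge G$. Since $B^2\ge K$, the minimum in the definition of $\bar\Psi$ equals $T$ for this pair. Thus $\bar\Psi\ge TG=TW_0/(16nJ)$. $\hfill\square$

\section{Proof of Corollary~\ref{cor:log}}
Let $\nu=1/2$ in (N3) and $\nu=1$ otherwise. In (N3), $\phi'=\sqrt{\mu'}/\pi$. So in all models,
\[
\tfrac17e^{-\nu|z|}\le\phi'(z)\le\min\{\tfrac14,\ e^{-\nu|z|}\}.
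\]
Both claims say that $R^*=\widetilde\Theta(T\min\{1,\omega+e^{\nu S}\omega^2\})$. At $S=2\ln T$ this minimum is already $1$, and $R^*$ is nondecreasing in $S$. So we may assume $S\le2\ln T$. For the upper bound we may also assume $d\le T$.

\paragraph{Upper bound.} Apply Theorem~\ref{thm:upper} with $n=\max\{2,\lceil S\rceil\}$ and $\delta=1/T$. Then $B^2=\widetilde O(d)$, so $\omega_1:=B(B^2/T)^{1/q}=\widetilde O(\omega)$, and the second term of the theorem is $O(T\omega_1)$. Let $|u|+\Delta\le S+6\gamma\le S+6$. Since $\Delta/B\le1$, the pair $(u,\Delta)$ contributes
\[
O\big(T\,(\mu(u+\Delta)-\mu(u))\min\{1,x^q\}\big),\qquad x=\omega_1e^{\nu|u|}/\Delta,
\]
to $\Psi(B^2,S+6\gamma,T)$. As $q\ge2$, we have $\min\{1,x^q\}\le\min\{x,x^2\}$. There are two cases.
\begin{itemize}
\item If $u\ge0$ or $\Delta\le1$, the rise of $\mu$ is $O(\Delta e^{-|u|})$. The bound $x$ gives $O(T\omega_1)$.
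\item Otherwise, the rise is at most $\min\{1,e^{\Delta-|u|}\}\le e^{\nu(\Delta-|u|)}$. The bound $x^2$ gives $O(T\omega_1^2e^{\nu(|u|+\Delta)})=O(T\omega_1^2e^{\nu S})$.
\end{itemize}

\paragraph{Lower bound.} We apply Lemma~\ref{lem:needle}(b) twice. The assumption on $d$ gives $\rho\le1/(12S)$. In both applications we also ensure that $\tau\le1/(12S)$.

First take $u_0=0$, $\Delta_0=\min\{1,c_0\omega/\sqrt{\ln(10T)}\}$, $b=\rho\Delta_0$ and $N=T/\lceil S\rceil^2$, rounded up. Every point is flat, and $\tau\le1/(12S)$ if the constant $c_0$ is small. The rise in the lemma is $\Omega(\Delta_0)$, so $R^*=\widetilde\Omega(T\min\{1,\omega\})$.

Next let $s\in[S/2,S-1/2]$, and take $u_0=-s$, $\Delta_0=S-s$ and $b=3S\rho e^{-\nu s}$. Then
\[
\tau^2=O\Big(\frac NT\Big(\frac{S\sqrt{\log T}}{\omega e^{\nu s}}\Big)^q\Big).
\]
The value $N=1$ gives $\tau\le1/(12S)$, and the largest $N\le T$ that does so is $\widetilde\Omega(T\min\{1,(\omega e^{\nu s})^q\})$. For this $N$ we have $(2\tau+\rho)\Delta_0\le1/4$, so the required points are flat. The rise is at least $\mu(S-2s)-\mu(1/4-s)=\Omega(e^{S-2s})$. Hence
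\[
R^*=\widetilde\Omega\big(Te^{S-2s}\min\{1,(\omega e^{\nu s})^q\}\big).
\]
In (N3), choose $s=S/2$. In (N1) and (N2), choose $s=\max\{S/2,\ln(1/\omega)\}$. Either choice gives $\widetilde\Omega(T\min\{1,e^{\nu S}\omega^2\})$. If the second choice exceeds $S-1/2$, then $e^S\omega^2=O(\omega)$, and the first application suffices. $\hfill\square$

\section{Proof of Corollary~\ref{cor:pow}}
For the upper bounds, assume $d\le T$ and take $n=6$ and $\delta=1/T$, so that $S+6\gamma=2$ and $B^2=\widetilde O(d)$. Since $\min\{T,x\}\le T^{1-1/q}x^{1/q}$, we have
\[
\Psi(B^2,2,T)\le M\,B^{2/q}\,T^{1-1/q}
\]
whenever $\mu(u+\Delta)-\mu(u)\le M(\mu(u)-\mu(u-\Delta/B))$ for all admissible pairs. For a concave link, this holds with $M=B$. For the power link, the left side is $O(\Delta(|u|+\Delta)^{a-1})$, and the difference on the right is $\Omega\big((\Delta/B)(|u|+\Delta/B)^{a-1}\big)$. So $M=O(B^a)$. Theorem~\ref{thm:upper} now gives both upper bounds.

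For the lower bound in (i), apply Theorem~\ref{thm:lower} with $n=2$ and the smallest allowed $\Lambda$, and let $d'=d/\Lambda$. Take $u=0$ and $\Delta=\min\{\frac12,\sqrt{d'}(d'/T)^{1/(qa)}\}$. The minimum in the definition of $\Psi(d',\frac12,T)$ equals $T$, and the rise is $\Omega(\Delta^a)$. Hence $R^*=\widetilde\Omega(\min\{T,d^{a/2+1/q}T^{1-1/q}\})$. $\hfill\square$

\end{document}
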